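# Forgetting in Attractive Cellular Games and Stochastic Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-strategy cellular game is *attractive* if a cell is never harmed when a neighbor adopts its strategy. We study such games, together with attractive stochastic cellular automata, on $\mathbb Z^d$. All table entries lie strictly between $0$ and $1$.

Let the initial colors be independent and identically distributed, and tilt the table by an amount $h$ in favor of black. We show that, on average over $h$, the color of a cell is determined by the random choices of the last $u$ generations, with error $O(1/\log\log u)$ uniformly in time. Consequently, lasting memory forces a jump in the density of black cells, and it occurs for at most countably many $h$. No symmetry, weak selection or uniqueness of equilibrium is assumed. A version without a rate holds for asynchronous automata, if the initial density is tilted as well.

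We also show that, in a one-dimensional attractive game, any two black/white interfaces driven by the same random choices merge. This proves Levine's conjecture on one-way gliders for attractive games. Finally, in an attractive game in any dimension, a finite group of invaders dies out if its strategy is nowhere fitter than that of the residents.

## 1 Introduction

In a *cellular game*, each cell of a lattice plays with its neighbors, and the result decides its chance of living. A cell that dies takes the strategy of a nearby living cell. Levine [9] studied the *simple* games, which have two strategies, black and white, and in which every cell may either live or die. The main problem is to find how much the initial conditions affect the long run.

Levine considers three kinds of initial conditions.

1. **Finitely many invaders.** Her examples indicate that neither highest viability nor Nash equilibrium protects a strategy against invasion.
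2. **Black on the far left and white on the far right.** She conjectures that in a symmetric game the zone between the two cannot expand in one direction only. Her Double Glider Theorem is the corresponding result for finitely many black cells.
3. **Random colors.** Her simulations of the Join or Die Process show growing domains of both colors, as in a system of annihilating particles.

We prove a theorem about each kind, for attractive games. The main one concerns the third.

If domains of both colors keep growing, the color of a cell depends on accidents of the remote past. The Forgetting Theorem (Theorem 3.4) shows that any such dependence is exceptional. Run two copies of the process for $t$ generations, with independent early histories but the same last $u$ generations of random choices. Let $\delta_{t,u}(h)$ be the probability that they disagree at a given cell, and let $\rho_t(h)$ be the density of black. Then

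$$\delta_{t,u}(h)\le \rho_t(h+\epsilon)-\rho_t(h-\epsilon)+\frac{C}{\epsilon\log\log u}.$$

The same holds for every attractive stochastic cellular automaton with entries in $(0,1)$.

For an equilibrium ferromagnet, coexistence of phases forces a jump in magnetization, because the free energy is convex. This principle fails for irreversible systems. Toom's automaton has two stable phases on an open set of parameters [13, 1], so the all-black and all-white starts are remembered for a whole interval of $h$. The Forgetting Theorem recovers the principle for random starts.

The earlier forgetting theorems closest to ours need further hypotheses. Van den Berg and Steif [2] treat ergodic monotone automata. Flandoli, Gess and Scheutzow [7] prove synchronization for order-preserving systems that converge to a unique equilibrium. Bérard, Dembin and Marêché [3] show that an ergodic monotone system with an absorbing state can be made exponentially ergodic by a small perturbation. Damron and Sen [6] prove decay of correlations, for almost every initial density, for a majority process on a tree in which every cell eventually stops changing. For interfaces, the basic earlier result is the tightness theorem of Cox and Durrett [5] for linear voter models.

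The use of Russo's formula [11] together with an influence inequality [12, 4] is standard in the theory of sharp thresholds. That method needs every variable to have small influence. Here the most recent variables have large influence, and nothing is known in advance about the older ones. We show that Russo's formula itself forces the effect of an old variable to die out.

Section 2 defines the models and treats finitely many invaders. Section 3 proves the Forgetting Theorem. Section 4 proves the glider conjecture for attractive games, and Section 5 gives examples. We do not settle the glider conjecture for other games. Nor do we settle Levine's conjectures that the Join or Die Process is clumping and that the Mixing Process is mixing.

## 2 Attractive Models

### 2.1 Games and Automata

There is one cell for each point of $\mathbb Z^d$. Black is $1$ and white is $0$. Let $B=\{-r,\dots,r\}^d$, and let $\eta[x]$ be the pattern which a configuration $\eta$ shows on $x+B$. A **table** is a function $G:\{0,1\}^B\to(0,1)$.

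In each generation $t\ge1$, each cell $x$ receives independent uniform variables $U_t(x)$ and $V_t(x)$ in $[0,1]$. The **test** at $(x,t)$ succeeds if $U_t(x)<G(\eta_{t-1}[x])$.

**Definition 2.1.** In a **cellular game**, a cell lives if its test succeeds. Its **status** is $+1$ if it is living and black, $-1$ if it is living and white, and $0$ if it is dead. The variable $V_t(x)$ selects one of the $2d$ axis directions $e$, by dividing $[0,1]$ into equal intervals. Then $\eta_t(x)$ is the color of the first living cell among $x,x+e,x+2e,\dots$

The game is **attractive** if $G$ never decreases when a neighbor changes to the color of the center cell.

For $d=1$, these cellular games are exactly Levine's simple cellular games.

**Definition 2.2.** In a **stochastic cellular automaton**, $\eta_t(x)=1$ if and only if the test at $(x,t)$ succeeds. The status of the cell is this new color. The automaton is **attractive** if $G$ is increasing.

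**Definition 2.3.** The **tilted table** $G_h$ of an automaton is $G+h$. For a game, it is $G+h$ on patterns with a black center and $G-h$ on patterns with a white center.

Tilting preserves attractiveness. We let $h$ range over an interval $J$ on which all entries of $G_h$ lie in $[a,1-a]$, for some $a>0$. Almost surely, every ray contains infinitely many cells with $U_t<a$. Thus a game is defined for all configurations at once, and it remains defined if finitely many variables are altered.

Constants $C$ depend only on $d$, $r$, $a$, and the initial density $p$ when there is one.

**Lemma 2.4.** *With the variables fixed, an attractive process is increasing in its initial configuration, in each status, and in the tilt. This remains true if each test has its own tilt.*

*Proof.* For automata this is immediate. For games, let $\eta\le\xi$, and let $\xi$ have the larger tilt. A cell which is black in both has the larger table entry under $\xi$. A cell which is white in both has the larger entry under $\eta$. Any other cell has status at most $0$ under $\eta$ and at least $0$ under $\xi$. So the statuses are ordered.

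If the first nonzero status on a ray is $+1$, this remains so when statuses are raised. So the new colors are ordered too. ∎

### 2.2 Discrepancies

Suppose that two processes use the same table, and the same variables after generation $v_0$. Suppose also that their states at $v_0$ are independent of these variables. Their **discrepancy** $D_v$ is the set of cells at which they differ in generation $v$.

All of our theorems use the fact that a discrepancy of bounded mean size dies out.

**Lemma 2.5.** *If $n\ge2$ and $\sum_{v=v_0}^{v_0+n-1}E|D_v|\le Sn$, then*

$$P(D_{v_0+n}\ne\emptyset)\le \frac{C(S+1)}{\log n}.$$

*Proof.* Put $c=a^{|B|}$, and choose $M$ so that $c^M=n^{-1/2}$. Suppose $|D_v|\le M$. With conditional probability at least $c^M$, every cell of $D_v+B$ has $U_{v+1}\ge1-a$. These cells then fail their tests in both processes, and every other cell sees the same pattern in both. So all statuses agree, and the discrepancy is empty from then on.

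The expected number of the $n$ generations in which $|D_v|>M$ is at most $Sn/M$. The probability that there are more than $n/2$ of them is therefore at most $2S/M$. Otherwise, a surviving discrepancy must miss at least $n/2$ chances of the kind just described. By successive conditioning, this has probability at most $(1-n^{-1/2})^{n/2}\le e^{-\sqrt n/2}$. Since $M$ is a constant times $\log n$, the lemma follows. ∎

### 2.3 Strategy Stability

Let $\bar\eta$ be $\eta$ with the colors exchanged. Say that white is **nowhere fitter** than black if $G(\omega)\le G(\bar\omega)$ for every pattern $\omega$ with a white center. This includes all games with black/white symmetry.

**Theorem 2.6.** *Let white be nowhere fitter than black in an attractive game on $\mathbb Z^d$. Let the initial white cells lie in a finite box $Q$, and let $W_t$ be the set of white cells in generation $t$. Then $E|W_t|\le|Q|$, and for $t\ge2$,*

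$$P(W_t\neq\emptyset)\le C|Q|/\log t .$$

*Proof.* We first show that two configurations $\eta,\xi$ with disjoint white sets keep this property, if they use the same variables. Disjointness means $\bar\eta\le\xi$. If $x$ is white and lives under $\eta$, then it is black under $\xi$, and

$$U(x)<G(\eta[x])\le G(\bar\eta[x])\le G(\xi[x]).$$

So it lives under $\xi$ as well. The same holds with $\eta$ and $\xi$ exchanged. Thus each status under $\xi$ is at least the negative of the status under $\eta$. Negating all statuses exchanges the new colors, so Lemma 2.4 shows that the new white sets are disjoint.

By Lemma 2.4 we may take $W_0=Q$. Tile $\mathbb Z^d$ by translates $Q+z$, and let $W_t^z$ evolve from $Q+z$. These sets are disjoint, so $\sum_zP(y\in W^z_t)\le1$ for each $y$. Summing over $y\in Q$ and using translation invariance gives $E|W_t|\le|Q|$.

Finally, $W_t$ is the discrepancy between this process and the all-black one. Apply Lemma 2.5. ∎

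## 3 Random Initial Conditions

### 3.1 Definitions

In this section, the process is an attractive game or automaton. A cell is initially black if $U_0(x)<p$, where the $U_0(x)$ are further independent uniform variables and $0<p<1$. Write $\eta^h_t$ for the process with table $G_h$, and put $\rho_t(h)=P(\eta^h_t(0)=1)$.

**Definition 3.1.** For $u\le t$, let $\tilde\eta^h$ use the same variables as $\eta^h$ in generations $t-u+1,\dots,t$, and independent ones in generations $0,\dots,t-u$. The **memory** beyond $u$ generations is

$$\delta_{t,u}(h)=P\big(\eta_t^h(0)\ne\tilde\eta_t^h(0)\big).$$

Thus $\delta_{t,u}$ is twice the expected conditional variance of $\eta_t^h(0)$, given the variables of the last $u$ generations. It is nonincreasing in $u$.

Expand every uniform variable in binary. The **influence** $I_i(t)$ of a digit $i$ is the probability that flipping it changes $\eta_t^h(0)$. Let $\Sigma_t(h)=\sum_iI_i(t)$.

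The argument runs as follows. Since $\rho_t$ lies between $0$ and $1$, its derivative is bounded on average, and this bounds $\Sigma_t$. By translation invariance, $\Sigma_v$ also bounds the mean size in generation $v$ of the discrepancy caused by one digit. We then find a long window of generations which has little influence itself, and during which each older discrepancy is likely to die. Once the variables after this window are fixed, an influence inequality shows that the outcome is nearly constant.

### 3.2 The Forgetting Theorem

**Lemma 3.2.** *For every $t\geq 0$, $\int_J\Sigma_t(h)\,dh\le C$.*

*Proof.* Call a test *pivotal* if reversing its result, with all other variables unchanged, changes $\eta_t(0)$. Let $\chi_t(h)$ be the expected number of pivotal tests.

Give each test its own tilt. By Lemma 2.4, $P(\eta_t(0)=1)$ is increasing in the tilts. It is affine in each one, with slope equal to the probability that the test is pivotal. Raising all tilts has at least the effect of raising any finite set of them. So $\rho_t'(h)\ge\chi_t(h)$ wherever $\rho_t$ is differentiable, and

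$$\int_J\chi_t(h)\,dh\le1. \tag{1}$$

The other variables are $U_0(x)$ and, in a game, $V_s(x)$. Each acts only through one color $\eta_s(x)$, where $s=0$ in the first case. Call such a variable pivotal if, with all others fixed, the outcome is not constant in it. We claim that for $s<t$,

$$P(\text{the variable is pivotal})\le C\sum_{y\in x+B}P(\text{the test at }(y,s+1)\text{ is pivotal}). \tag{2}$$

Consider a game. Fix everything except this variable and the $U_{s+1}(y)$ with $y\in x+B$. Suppose that the variable is pivotal for some values of these $U_{s+1}(y)$. Then each color of $\eta_s(x)$ has conditional probability at least $b=\min(p,1-p,1/(2d))$. The outcome is an increasing function of the statuses on $x+B$ in generation $s+1$, and it differs between the lowest and the highest attainable statuses.

Pass from the lowest to the highest by raising one status by one unit at a time. Each step reverses a single test, for a suitable color of $x$. In particular, the step from $-1$ to $0$ at $x$ takes place with $x$ white, and the step from $0$ to $+1$ with $x$ black. The outcome changes at some step. With conditional probability at least $ba^{|B|}$, the color of $x$ and the results of the other tests on $x+B$ are those of this step. The remaining test is then pivotal. This proves (2) for games. For automata the argument is the same, except that the color of $x$ need not be prescribed.

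Now fix all variables but one. The outcome is a step function of that variable, with at most $2d$ jumps. Flipping the $j$th digit keeps the variable in a dyadic interval of length $2^{1-j}$. So it changes the outcome with probability at most $2d\cdot2^{1-j}$. The digits of a variable therefore have total influence at most $4d$ times the probability that the variable, or its test, is pivotal.

Among the variables acting through a color $\eta_t(x)$, only the one at $x=0$ matters. Summing (2), we obtain $\Sigma_t\le C(1+\chi_t)$. Now use (1). ∎

Talagrand's inequality [12] states that a real function $g$ of finitely many independent fair bits satisfies

$$\operatorname{Var}g\le K_0\sum_i\frac{\|\Delta_ig\|_2^2}{\log\big(e\|\Delta_ig\|_2/\|\Delta_ig\|_1\big)} .$$

Here $\Delta_ig$ is the change in $g$ when bit $i$ is flipped, and $K_0$ is universal. We need the following form.

**Lemma 3.3.** *If $f$ is a $\{0,1\}$-valued function of countably many independent fair bits, with influences $I_i$, then*

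$$\operatorname{Var}f\le4K_0\sum_i\frac{I_i}{\log(e/I_i)} .$$

*Proof.* Apply Talagrand's inequality to the conditional expectation $g$ of $f$ given the first $N$ bits. We have $\|\Delta_ig\|_2^2\le\|\Delta_ig\|_1\le I_i$. If $\|\Delta_ig\|_2^2\le I_i^{3/2}$, the $i$th term is at most $I_i^{3/2}$. Otherwise, the ratio of the two norms is at least $I_i^{-1/4}$. In both cases the term is at most $4I_i/\log(e/I_i)$. Let $N\to\infty$. ∎

We can now prove the main result.

**Theorem 3.4 (The Forgetting Theorem).** *Let an attractive game or automaton on $\mathbb Z^d$ start from independent colors of density $p\in(0,1)$, and let the entries of $G_h$ lie in $[a,1-a]$ for $h\in J$. For all $t\ge u\ge3$,*

$$\int_J\delta_{t,u}(h)\,dh\le\frac{C}{\log\log u}. \tag{3}$$

*For all $h<h'$ in $J$,*

$$P\big(\eta_t^h(0)=1,\ \tilde\eta_t^{h'}(0)=0\big)\le\frac{C}{(h'-h)\log\log u}. \tag{4}$$

*For all $\epsilon>0$ with $h\pm\epsilon\in J$,*

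$$\delta_{t,u}(h)\le\rho_t(h+\epsilon)-\rho_t(h-\epsilon)+\frac{C}{\epsilon\log\log u}. \tag{5}$$

*Proof.* We may assume that $u$ is large. Put $n=\lfloor\sqrt u\rfloor$ and

$$S(h)=\Sigma_t(h)+\frac1{n^2}\sum_{v=t-n^2}^{t-1}\Sigma_v(h).$$

By Lemma 3.2, $\int_JS\le C$. For (3), it is therefore enough to show that

$$\delta_{t,u}(h)\le CS(h)/\log\log n. \tag{6}$$

This is trivial if $S(h)>\sqrt{\log n}$. So fix $h$ with $S=S(h)\le\sqrt{\log n}$.

Divide the last $n^2$ generations into $n$ windows of the form $\{v_0+1,\dots,v_0+n\}$. Give each window the weight

$$\sum_{i\text{ in the window}}I_i(t)+\frac1{n^2}\sum_{v=v_0}^{v_0+n-1}\Sigma_v .$$

The weights add up to at most $S$. So there is a window for which

$$\sum_{i\text{ in the window}}I_i(t)\le\frac Sn,\qquad\sum_{v=v_0}^{v_0+n-1}\Sigma_v\le Sn. \tag{7}$$

Call a digit *old* if it belongs to a generation at most $v_0$. Let $D^i_v$ be the discrepancy caused by flipping an old digit $i$. By translation invariance, $P(y\in D_v^i)$ is the influence on $\eta_v(0)$ of the translate of $i$ by $-y$. Summing over $y$ gives $E|D_v^i|\le\Sigma_v$. By (7) and Lemma 2.5, every old digit satisfies

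$$P(D^i_{v_0+n}\neq\emptyset)\le m:=C/\sqrt{\log n}. \tag{8}$$

Now condition on the variables $\mathcal G$ of the generations after the window. The outcome $\eta_t(0)$ becomes a function of the old digits and those in the window. Let $I_i^{\mathcal G}$ be their conditional influences, so that $EI_i^{\mathcal G}=I_i(t)$.

An old digit can change the outcome only if its discrepancy survives the window, and this event is independent of $\mathcal G$. So (8) gives $I_i^{\mathcal G}\le m$ for every old digit. By Lemma 3.3,

$$\operatorname{Var}(\eta_t(0)\mid\mathcal G)\le\frac{4K_0}{\log(e/m)}\sum_{i\text{ old}}I_i^{\mathcal G}+4K_0\sum_{i\text{ in the window}}I^{\mathcal G}_i .$$

Taking expectations and using (7), we get

$$E\operatorname{Var}(\eta_t(0)\mid\mathcal G)\le\frac{CS}{\log\log n}+\frac{CS}n .$$

Conditioning on all of the last $u$ generations can only lower the expected variance. This proves (6), and hence (3).

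By Lemma 2.4, the event in (4) implies $\eta_t^g(0)\ne\tilde\eta^g_t(0)$ for every $g\in[h,h']$. Integrating over $g$ gives (4).

Finally, $\tfrac12\delta_{t,u}(h)=P(\eta^h_t(0)=1,\tilde\eta_t^h(0)=0)$. Replacing $\tilde\eta^h$ by $\tilde\eta^{h+\epsilon}$ lowers this probability by at most $\rho_t(h+\epsilon)-\rho_t(h)$. Replacing $\eta^h$ by $\eta^{h-\epsilon}$ instead lowers it by at most $\rho_t(h)-\rho_t(h-\epsilon)$. Apply (4) in each case, and add. This gives (5). ∎

### 3.3 Limit States and Domain Growth

Let the **lasting memory** be $\delta(h)=\lim_{u\to\infty}\liminf_{t\to\infty}\delta_{t,u}(h)$.

**Corollary 3.5.** *The sum of $\delta(h)$ over the interior points of $J$ is at most $1$. In particular, $\delta(h)=0$ for all but countably many $h$.*

*Proof.* Given finitely many interior points, choose $\epsilon$ so that their $\epsilon$-neighborhoods are disjoint and lie in $J$. Add the inequalities (5). The increments of $\rho_t$ add up to at most $1$. Let $t\to\infty$, and then $u\to\infty$. ∎

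Games are not local, but they are nearly so. Given $u$ and $\gamma>0$, take $k$ large and put $R=u(r+k)$. Consider the event that, in each of the last $u$ generations, every axis-parallel run of $k$ cells in the cube of radius $R$ about $y$ contains a cell with $U<a$. This event fails with probability at most $ud(2R+1)^d(1-a)^k$, which is less than $\gamma$ for large $k$.

On this event, $\eta_t(y)$ is determined by $\eta_{t-u}$ and the later variables, both restricted to the cube. We call it the *locality event* at $y$. For automata, the same conclusion holds without restriction.

**Corollary 3.6.** *Every sequence of times tending to infinity has a subsequence along which, for all but countably many $h$, every limit law of $\eta^h_t$ is mixing under translations.*

*Proof.* By Helly's theorem, $\rho_t$ converges pointwise to an increasing function along some subsequence. Let $h$ be an interior point at which the limit is continuous. By (5), $\lim_u\limsup_t\delta_{t,u}(h)=0$ along this subsequence.

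Let $A,A'$ be events determined by the colors in a finite set $Q$, and let $A'_x$ be the translate of $A'$ by $x$. For large $|x|$, the $R$-neighborhoods of $Q$ and $Q+x$ are disjoint. Let $\eta'$ keep the variables of the last $u$ generations in the first neighborhood, and use fresh variables everywhere else. Define $\eta''$ in the same way from the second neighborhood, with another fresh set.

Then $\eta'$ and $\eta''$ are independent copies of $\eta$. Each differs from $\eta$, at a given cell of its own copy of $Q$, with probability at most $\delta_{t,u}+\gamma$. Hence

$$\big|P(\eta_t\in A\cap A'_x)-P(\eta_t\in A)P(\eta_t\in A')\big|\le2|Q|(\delta_{t,u}+\gamma).$$

Pass to the limit law, let $|x|\to\infty$, and then let $u\to\infty$ and $\gamma\to0$. ∎

Say that a game **coarsens** if the probability that two adjacent cells differ tends to $0$, while $\rho_t$ stays bounded away from $0$ and $1$.

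**Corollary 3.7.** *Suppose an attractive game coarsens at tilt $h_0\in J$. Then, from the same initial density, $\rho_t(h)\to1$ for every $h>h_0$ in $J$, and $\rho_t(h)\to0$ for every $h<h_0$ in $J$. In particular, it coarsens for at most one tilt.*

*Proof.* Let $A$ be the event that $\eta^{h_0}_{t-u}$ is black on the cube of radius $R$ about $0$. Coarsening gives a number $\beta>0$, independent of $u$ and $R$, with $\liminf_tP(A)\ge\beta$.

The event $A$ is independent of $\tilde\eta^h$. Together with the locality event, it implies $\eta_t^{h_0}(0)=1$. For $h>h_0$, (4) therefore gives

$$P(A)\,(1-\rho_t(h))\le\gamma+\frac{C}{(h-h_0)\log\log u}.$$

Let $t\to\infty$, then $u\to\infty$ and $\gamma\to0$. For $h<h_0$, exchange the colors. ∎

### 3.4 Asynchronous Automata

In an **asynchronous automaton**, each cell has a Poisson clock of rate one. At each ring, the cell performs the test of Definition 2.2 with a new uniform variable. Up to a change of time scale, every translation-invariant attractive spin system with finite range and positive flip rates has this form.

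Generation $s$ now means the time interval $(s-1,s]$. Define $\delta_{t,u}$ as before, for integers $t$ and $u$. Here we tilt the initial density along with the table.

**Theorem 3.8.** *Let an attractive asynchronous automaton have table $G+h$ and independent initial colors of density $p+h$. Let all these numbers lie in $[a,1-a]$ for $h\in J$. Then*

$$\lim_{u\to\infty}\ \sup_{t\ge u}\int_J\delta_{t,u}(h)\,dh=0 .$$

In place of Lemma 3.3 we use Bourgain's theorem [4]. For general product spaces, see [8, (6), (17), (18)]. The influence of a variable now means the probability that resampling it changes the outcome. The theorem says:

> For all $K,w>0$ there are $k,\tau>0$ with the following property. If a $\{0,1\}$-valued function of finitely many independent variables has total influence at most $K$ and variance at least $w$, then fixing at most $k$ variables at suitable values changes its mean by at least $\tau$.

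*Proof of Theorem 3.8.* We work on a large torus. Our bounds do not depend on its size, so they pass to $\mathbb Z^d$. The variables are the initial colors and the *blocks*, a block being the rings and uniform variables of one cell in one generation. Let $\Sigma_t$ be their total influence on $\eta_t(0)$.

By the Poincaré inequality and the Mecke formula for Poisson processes [10], the influence of a block is at most twice the expected number of its rings whose removal changes the outcome. The test at such a ring is pivotal. The influence of an initial color is at most the probability that it is pivotal. Since the initial density is also tilted, the argument for (1), applied given the ring times, yields $\int_J\Sigma_t\le2$.

Lemma 2.5 holds with $c=ae^{-|B|}$. Indeed, the discrepancy vanishes if each cell of $D_v$ rings exactly once, with $U<a$, and no other cell of $D_v+B$ rings.

Fix the variables after some generation, and let $f$ be the outcome as a function of the others. We claim that if $f$ has total influence at most $K$ and variance at least $w$, then some variable has influence at least a constant $m(K,w)>0$.

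Let $T$ be the set of variables given by Bourgain's theorem. Suppose that fixing them raises the mean; the other case is the same with the colors exchanged. Make the initial colors in $T$ black, and hold the cell of each block in $T$ black throughout that block. By monotonicity, this raises the mean by at least $\tau$.

Put $\epsilon=\tau/(2k|B|)$. Let $A$ be the event that the initial colors in $T$ are black, and that each block in $T$ has exactly one ring, in its first $\epsilon$ units of time, with $U<a$. Then $P(A)\ge(a\epsilon/e)^k$. On $A$, the outcome is the same as if the cells were held black, unless a neighboring block outside $T$ rings in one of these short intervals. That exception has probability at most $\tau/2$.

So $E(f\mid A)\ge Ef+\tau/2$. Resampling $T$ therefore changes $f$ with probability at least $P(A)\tau/2$, and some variable of $T$ has influence at least $P(A)\tau/(2k)$. This proves the claim.

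Now define $n$ and $S(h)$ as in Theorem 3.4, and fix a large number $N$. The set of $h$ with $S(h)>N$ has measure at most $4/N$. For any other $h$, choose a window satisfying (7), and condition on the later variables $\mathcal G$.

As in (8), every old variable has conditional influence at most $C(N+1)/\log n$. By Markov's inequality, outside an event of probability $1/N+N/\sqrt n$, the total conditional influence is at most $N^2$ and that of the window is at most $n^{-1/2}$. For large $n$, the claim then shows that the conditional variance is less than $1/N$. Thus $\int_J\delta_{t,u}\le C/N$ for all large $u$, uniformly in $t$. ∎

## 4 Standard Restricted Initial Conditions

Let $d=1$. Following [9], a configuration is **standard restricted** if it has a rightmost black cell $R$ and a leftmost white cell $L$. A game almost surely preserves this property. The **zone of uncertainty** is $[L,R]$, and it is empty when $L=R+1$. Let $H_k$ be the configuration which is black exactly on $(-\infty,k]$.

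**Theorem 4.1.** *Let two copies $\eta,\xi$ of a one-dimensional attractive game use the same variables, and let both start between $H_k$ and $H_l$, with $k<l$. Then for $t\ge2$,*

$$P(\eta_t\neq\xi_t)\le C(l-k)/\log t .$$

*So any two standard restricted configurations almost surely merge.*

*Proof.* By Lemma 2.4 we may take $\eta_0=H_k$ and $\xi_0=H_l$. Let $\phi_v(y)$ be the probability that $y$ is black in generation $v$, starting from $H_0$. Since $\eta_v\le\xi_v$,

$$E|D_v|=\sum_y\big(\phi_v(y-l)-\phi_v(y-k)\big).$$

The terms are nonnegative, and the partial sums telescope to at most $l-k$. Apply Lemma 2.5. ∎

The next result contains the conjecture of [9, Section 3.3] for attractive games. Its last assertion was proved there for clumping processes.

**Corollary 4.2.** *Let a one-dimensional attractive game have left/right and black/white symmetry, and let it start from standard restricted initial conditions. Then almost surely*

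$$\limsup_t R_t=+\infty,\qquad\liminf_t L_t=-\infty,$$

*the zone of uncertainty reaches arbitrarily far in both directions, and every cell changes color infinitely many times.*

*Proof.* By Theorem 4.1, the process merges with one started from $H_0$ in generation $s$, for every $s$. Kolmogorov's zero-one law therefore shows that $\limsup R_t$ is almost surely a constant $\lambda\in[-\infty,\infty]$. This constant does not depend on the initial configuration. Shifting that configuration by one cell gives $\lambda=\lambda+1$, so $\lambda=\pm\infty$.

Reflecting the line about $1/2$ and exchanging the colors preserves the game, and turns $R$ into $1-L$. So $\liminf L_t=1-\lambda$. Since $L_t\le R_t+1$, we must have $\lambda=+\infty$.

If the zone is empty, then with probability at least $a^4/4$ it becomes $\{R+1,R+2\}$ in the next generation. Indeed, it suffices that $R$ and $R+3$ live, and that the two cells between them die and each copy the farther of these. By the conditional Borel–Cantelli lemma, nonempty zones reach arbitrarily far to the right. By symmetry, the same holds on the left.

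Finally, the event that a given cell is eventually black also has probability $0$ or $1$. This probability does not depend on the initial configuration, and hence does not depend on the cell. By symmetry, it equals the probability that the cell is eventually white. Both are therefore $0$. ∎

## 5 Examples

**Join/mix games.** In these games $d=r=1$. A cell lives with probability $p_1$ if it agrees with both neighbors, and with probability $p_2$ otherwise. The game is attractive when $1>p_1\ge p_2>0$. This includes the Join or Die Process, for which $p_1=0.85$ and $p_2=0.15$. For all these parameters, every finite group of either color dies out, and the conclusions of Corollary 4.2 hold.

**Exceptional tilts occur.** Let an attractive game have black/white symmetry, and take $p=1/2$. At $h=0$, exchanging the colors commutes with each generation. So $\eta_t^0(0)$ is a fair coin given the variables of the last $u$ generations, and $\delta_{t,u}(0)=1/2$ for all $t\geq u$. The average in (3) thus cannot be replaced by a bound for each $h$.

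In this case the jump required by (5) is as large as possible. With $u=t$, the left side of (4) for the tilts $0$ and $h>0$ equals $\tfrac12(1-\rho_t(h))$. So $\rho_t(h)\to1$, and by symmetry $\rho_t(-h)\to0$.

**Toom's automaton.** Let $d=2$ and $G=\epsilon+(1-2\epsilon)M$, where $M$ is the majority color among a cell and its northern and eastern neighbors. For small $\epsilon$, there are at least two invariant laws for every $|h|\le\epsilon/2$ [13]. Results which assume a unique equilibrium do not apply anywhere in this interval. By Corollary 3.5, however, for each initial density $p\in(0,1)$ the lasting memory is zero for all but countably many of these $h$.
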